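# Rethinking Classification-Based Reward Models: Recalibration, Limits, and the Price of Forgetting the Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

A classification-based reward model labels every winner 1 and every loser 0, and so forgets who was compared with whom. Sun, Shen and Ton (2024) proposed it as a substitute for the Bradley-Terry (BT) model when only the order of responses matters. We ask whether the BT model itself can be recovered from such *unpaired* labels, and at what cost. We answer this for comparisons between independently sampled responses.

Any classifier that estimates win rates with $L^2$ error $\delta$ can be turned into a BT reward model with KL risk $O(\delta+n^{-1/4})$ from $n$ unpaired comparisons. The conversion is a monotone recalibration found by a convex program. It needs no tuning and no assumption on the range or smoothness of the reward.

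Neither term can be improved. For $s$-Hölder win rates in dimension $d$, the minimax KL risk from unpaired labels has order $n^{-s/(2s+d)}+n^{-1/4}$. For linear rewards on Gaussian embeddings, we determine the minimax rate for every annotator ability. There the paired risk can be $O(1/n)$ while every unpaired method incurs $\Omega(n^{-1/4})$, even if it is given the true order.

## 1 Introduction

Reward models for aligning large language models are usually fitted to pairwise preferences with the BT model (Bradley and Terry, 1952). Sun et al. (2024) observed that selecting good responses only requires *order consistency*. They proposed training an ordinary binary classifier to separate winners from losers and using its logit as the reward. They also advocated cross-prompt annotation, in which the two prompt-response pairs in a comparison are sampled independently.

Order is not always enough. Predicted preference probabilities, and the solution of a KL-regularized policy update, both change under monotone transformations of the reward. Sun et al. prove a KL risk bound for BT regression, but relate the classification logit to the BT reward only through a one-sided inequality. To our knowledge, it has not been asked how much of the BT model survives once the pairing is discarded. We organize the paper around three questions.

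- **Question 1: *What does a classifier see in preference data?***
  Section 2 shows that win rates control order consistency, and that the unpaired data are within one bit of two independent samples.
- **Question 2: *Can a classifier be converted back into a BT model without the pairs?***
  Section 3 gives a black-box conversion with universal constants.
- **Question 3: *What is the unavoidable price of forgetting the pairs?***
  Section 4 gives matching upper and lower bounds for linear and smooth models. Both contain a term $n^{-1/4}$ that is absent for order consistency.

Our contributions are the following.

1. **Formally,** we prove that, after the best monotone rescaling, the excess BT loss of a classifier is at most four times the square root of its excess classification loss. This holds for every annotator, including intransitive ones.
2. **Practically,** we show how to learn the rescaling from unpaired labels, which turns guarantees for off-the-shelf classifiers into guarantees for BT reward models.
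3. **Theoretically,** we determine minimax rates over all methods that ignore the pairing.

Statements appear in the main text and proofs in the appendices. We make no empirical claims.

## 2 Rethinking What a Classifier Sees in Preference Data

### 2.1 Two Different Datasets: Paired and Unpaired

Let $\mu$ be the law of the embedding $Z\in\mathbb R^d$ of a prompt-response pair. A comparison draws $Z,Z'$ independently from $\mu$. The annotator prefers $Z$ with probability $p(Z,Z')$, where $p(z,z')+p(z',z)=1$. Write $Z^+$ for the winner and $Z^-$ for the loser. The BT model with reward $r$ is
$$p_r(z,z')=\sigma\big(r(z)-r(z')\big),\qquad \sigma(t)=(1+e^{-t})^{-1}.$$

The *win rate* is $w(z)=\int p(z,z')\,\mu(dz')$. Winners have law $\mu^+=2w\mu$ and losers have law $\mu^-=2(1-w)\mu$. Thus $w$ is the class probability that a classification-based reward model estimates.

**Definition 1 (Unpaired Sample).** The unpaired sample from $n$ independent comparisons consists of the two multisets $\{Z_i^+\}_{i\le n}$ and $\{Z_i^-\}_{i\le n}$. An *unpaired estimator* is any function of these multisets, possibly randomized.

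Every classifier trained on the shuffled labeled responses is an unpaired estimator, and so is any post-processing of it.

The BT loss and its excess are
$$L(f)=\mathbb E\log\big(1+e^{f(Z^-)-f(Z^+)}\big),\qquad \mathcal E(f)=L(f)-L^*,$$
where $L^*$ is the infimum of $L$ over bounded measurable $f$. For a predicted preference function $\hat p$, let $\mathrm{KL}(p,\hat p)$ be the Bernoulli KL divergence averaged over $\mu\otimes\mu$. If $p=p_r$, clipping $r$ and using dominated convergence gives $L^*=L(r)$. In that case $\mathcal E(f)=\mathrm{KL}(p_r,p_f)$.

Throughout, $\|\cdot\|$ is the $L^2$ norm under $\mu$ or $\mu\otimes\mu$, and $|\cdot|$ is the Euclidean norm.

### 2.2 Win Rates Control the Order

For a BT annotator and a score $v$, define the order regret
$$\mathrm{Reg}(v)=\mathbb E\Big[\,|2p_r(Z,Z')-1|\;\mathbf 1\big\{(v(Z)-v(Z'))(r(Z)-r(Z'))\le0\big\}\Big].$$
This is the agreement with the annotator that $v$ loses relative to the true order, with ties counted as errors. The next elementary bound is our baseline.

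**Proposition 2 (Order Consistency from Classification).** For every BT model and every $v:\mathbb R^d\to[0,1]$,
$$\mathrm{Reg}(v)\le16\|v-w\|.$$

### 2.3 The Remaining Dependence Is at Most One Bit

The two multisets are dependent, so neither upper nor lower bounds for i.i.d. classification apply directly. The dependence is bounded under the following assumption.

**Assumption 3 (Random Utility).** Each response receives a perceived utility, and the larger utility wins. The embedding-utility pairs $(Z,X)$ and $(Z',X')$ are i.i.d., and $X$ has no atoms.

Taking $X=r(Z)+\text{Gumbel noise}$ gives the BT model. Gaussian noise gives the Thurstonian model.

Let $P_n$ be the law of the unpaired sample. Let $Q_n$ be the law of two *independent* i.i.d. samples of size $n$ from $\mu^+$ and $\mu^-$.

**Proposition 4 (One Bit).** Under Assumption 3, for every $n$,
$$\int\Big(\frac{dP_n}{dQ_n}\Big)^2dQ_n\le2 .$$
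The constant 2 cannot be lowered. In particular, $D_{\mathrm{KL}}(P_n\|Q_n)\le\log2$, and every statistic $S$ satisfies $\mathbb E_{P_n}|S|\le(2\,\mathbb E_{Q_n}S^2)^{1/2}$.

The proofs are in Appendix A. That of Proposition 4 reduces all random utility annotators to a single case, to which a formula of Bai and Hsing (2005) applies.

> **Takeaway Message.** Up to one bit, unpaired preference data are ordinary classification data with class probability $w$. Estimating $w$ well is enough for order consistency.

## 3 Rethinking the Classification Score as a BT Reward

### 3.1 Every Good Classifier Is a Rescaled BT Model

For a reward function $g$, let
$$\omega_g(t)=\int\sigma\big(t-g(z')\big)\,\mu(dz').$$
In a BT model, $w=\omega_r\circ r$, so the reward is a monotone function of the win rate. Direct inversion is unstable, however. The map $\omega_r$ is unknown, and its slope is exponentially small inside any wide gap in the reward distribution.

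We show that a Lipschitz map can always replace the inverse. Let $\mathrm{Lip}_R$ be the set of nondecreasing $R$-Lipschitz functions $[0,1]\to\mathbb R$.

**Theorem 5 (Lipschitz Recalibration).** For every $\mu$, every annotator $p$ and every $R>0$, there is $\psi\in\mathrm{Lip}_R$ such that, for all measurable $v:\mathbb R^d\to[0,1]$,
$$\mathcal E(\psi\circ v)\le\frac8R+R\,\|v-w\|^2. \tag{1}$$

Let $\mathcal E_{\rm clf}(v)$ be the excess cross-entropy of $v$ as a classifier. Pinsker's inequality gives $\mathcal E_{\rm clf}(v)\ge2\|v-w\|^2$. Optimizing over $R$ therefore yields
$$\inf_{\psi\text{ nondecreasing}}\mathcal E(\psi\circ v)\le4\sqrt2\,\|v-w\|\le4\sqrt{\mathcal E_{\rm clf}(v)} .$$

The proof has two steps. First, we fit a BT model with a penalty on the range of the reward. The fitted model must allow a minimum amount of upsets across every reward level, which rules out wide gaps. Second, we bound the pairwise loss by a pointwise loss around that model. This step uses the same kind of inequality that makes cross-prompt reward differences larger than same-prompt ones in Sun et al. (2024).

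### 3.2 Learning the Rescaling without the Pairs

Put $k(t)=\log(2\cosh(t/2))$. This function is even, $k'=\sigma-\frac12$, and $\log(1+e^{-t})=k(t)-t/2$. Hence, for integrable $f$,
$$L(f)=\iint k\big(f(z)-f(z')\big)\,\mu(dz)\mu(dz')-\frac12\int f\,d(\mu^+-\mu^-). \tag{2}$$

The right side does not involve the pairing. Define $\hat L$ by replacing $\mu^\pm$ with the empirical laws of the two multisets, and $\mu$ with their average. Given a classifier $v$, set
$$\hat\psi\in\arg\min\big\{\hat L(\psi\circ v):\ \psi\in\mathrm{Lip}_{2n^{1/4}}\big\}. \tag{3}$$
This is a convex program in the values of $\psi$ at the at most $2n$ observed scores. Its solution never reverses the order of $v$.

**Theorem 6 (From Classification to BT).** For every $\mu$, every annotator $p$ and every fixed $v:\mathbb R^d\to[0,1]$, under either $P_n$ or $Q_n$,
$$\Big(\mathbb E\,\mathcal E(\hat\psi\circ v)^2\Big)^{1/2}\le4\sqrt2\,\|v-w\|+8n^{-1/4}.$$

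Without the pairing, one cannot split a dataset into disjoint sets of comparisons. Proposition 4 makes this unnecessary.

**Corollary 7 (Off-the-Shelf Classifiers).** Let Assumption 3 hold. Suppose a learning rule returns $\hat w:\mathbb R^d\to[0,1]$ with $\mathbb E\|\hat w-w\|^2\le\delta_m^2$ from $m$ i.i.d. examples with $Z\sim\mu$ and $\mathbb P(Y=1\mid Z)=w(Z)$. From one unpaired sample of size $n\ge2m$, one call to this rule and one program (3) produce $\hat w$ and $\hat r=\hat\psi\circ\hat w$ with
$$\mathbb E\,\mathcal E(\hat r)\le8\delta_m+12m^{-1/4}.$$
For a BT annotator, also $\mathbb E\,\mathrm{Reg}(\hat w)\le23\delta_m$.

The proofs are in Appendix B. We have not optimized the constants.

> **Takeaway Message.** A classifier can be converted into a BT model however widely the rewards are spread. Its error enters linearly, and learning the scale adds $n^{-1/4}$.

## 4 Rethinking the Value of the Pairing

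The term $n^{-1/4}$ is large for a one-dimensional calibration problem. The Gaussian score example of Sun et al. (2024) shows where it comes from.

**Example 8 (Known Order, Unknown Annotator Ability).** Let $Z\sim\mathcal N(0,1)$ and $r(z)=\beta z$ with $\beta\ge1$. The annotator errs on a fraction of order $1/\beta$ of the comparisons. Misjudging $\beta$ by a constant factor therefore costs order $1/\beta$ in KL risk.

However, a response gains almost as many wins from these errors as it loses, so its win rate moves only by order $\beta^{-2}$. This shift is hidden by sampling noise once $\beta\gtrsim n^{1/4}$.

The next two theorems make this intuition rigorous. In both, the infimum is over all unpaired estimators $\hat p$, which need not have BT form. The upper bounds are attained by BT models.

### 4.1 Linear Rewards on Gaussian Embeddings

**Theorem 9 (The Price at Every Annotator Ability).** Let $\mu=\mathcal N(0,I_d)$ and $r_\theta(z)=\langle\theta,z\rangle$. Let $n\ge d\ge1$ and $1\le B\le\infty$. Then, with universal constants,
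$$\inf_{\hat p}\sup_{|\theta|\le B}\mathbb E\,\mathrm{KL}(p_{r_\theta},\hat p)\asymp\frac{Rd+R^3}{n},\qquad R=\min\Big\{B,\sqrt{n/d},\,n^{1/4}\Big\}.$$
For $B=\infty$, the rate is $\sqrt{d/n}+n^{-1/4}$. The lower bound of order $R^3/n$ holds even if the direction of $\theta$ is known.

With the pairs, this problem is logistic regression on the Gaussian vector $Z-Z'$. Chardon et al. (2024, Theorem 1) give a universal $C$ with the following property. If $t\ge1$ and $n\ge CB(d+t)$, the maximum likelihood estimator has KL risk at most $C(d+t)/n$ with probability at least $1-e^{-t}$.

Relative to that benchmark, and while $R=B$, forgetting the pairs costs a factor $B$ for the direction of the reward and a factor $B^3$ for its scale. For fixed $d$ and $B=n^{1/4}$, the paired risk is $O(1/n)$ in probability, while the unpaired minimax risk has order $n^{-1/4}$.

### 4.2 Smooth Win Rates

Let $\mathcal M(s,K)$ be the set of BT models $(\mu,r)$ on $[0,1]^d$ whose win rate agrees $\mu$-almost everywhere with a function of $s$-Hölder norm at most $K$. This is the usual smoothness assumption on a class probability.

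**Theorem 10 (Saturation of Smoothness).** For every $s>0$ and $d\ge1$ there are $K_0$ and $n_0$ such that, for $K\ge K_0$ and $n\ge n_0$,
$$\inf_{\hat p}\sup_{(\mu,r)\in\mathcal M(s,K)}\mathbb E\,\mathrm{KL}(p_r,\hat p)\asymp n^{-s/(2s+d)}+n^{-1/4}.$$
The constants depend only on $s,d,K$. The upper bound is attained through Corollary 7 without knowing $\mu$. The lower bound holds even if $\mu$ is known.

Thus neither term of Corollary 7 can be improved in general. Smoothness beyond $s=d/2$ keeps improving the bound on order regret, but no longer improves the KL rate. Both theorems are proved in Appendix C.

*Table 1: Order consistency and BT recovery from unpaired labels.*

| Setting | Order regret | KL risk |
|---|---|---|
| Any classifier with error $\delta$ | $O(\delta)$ | $O(\delta+n^{-1/4})$ |
| $s$-Hölder win rate | $O(n^{-s/(2s+d)})$ | $\Theta(n^{-s/(2s+d)}+n^{-1/4})$ |
| Example 8, worst case over $\beta$ | $0$ | $\Theta(n^{-1/4})$ |

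These results concern independently sampled responses, whether across prompts or within one fixed prompt. If each comparison has its own prompt and the embedding reveals it, the pairing can be reconstructed and the lower bounds do not apply.

> **Takeaway Message.** The pairing is most valuable when annotators are accurate. Without it, the worst-case KL risk is at least of order $n^{-1/4}$, even when the order is known.

## 5 Related Work

### 5.1 Pointwise Surrogates for Pairwise Objectives

Kotłowski et al. (2011) and Agarwal (2014) bound bipartite ranking regret by pointwise surrogate regret. Narasimhan and Agarwal (2013) calibrate a ranker into a class probability estimator. In these works the positive and negative examples of a pair are independent. Pukdee et al. (2026) show that, under such independence, the BT reward is the log density ratio of winners to losers, so the classification logit needs no rescaling.

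In our setting the two *candidates* are independent, and annotation makes the winner and loser dependent. The required rescaling is then unknown and can be arbitrarily steep.

Several of our ingredients are known. Identity (2) is an instance of the loss factorization of Patrini et al. (2016). Fitting a Lipschitz monotone link appears in Kakade et al. (2011). Lemma 12 uses the negative-type inequality behind energy statistics (Székely and Rizzo, 2013). Xu et al. (2019) also learn from winner and loser marginals, using separate information on the distribution of the target values. Here that distribution has to be inferred.

### 5.2 Win Counts and the BT Model

It is classical that the schedule and the win totals determine the BT estimate (Zermelo, 1929). The quantitative analysis of Simons and Yao (1999) has constants exponential in the reward range.

Shah and Wainwright (2018) establish optimality properties of ranking by win counts. Chatterjee and Mukherjee (2019) sort by win counts and then use the individual outcomes to estimate probabilities. Proposition 2 is in the spirit of these works. Theorem 6 recovers probabilities from marginal information alone, with no dependence on the range.

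The paired benchmarks closest to our setting are Sun et al. (2024) for neural reward models and Chardon et al. (2024) for Gaussian covariates.

### 5.3 Broken Samples

An unpaired sample is a broken sample in the sense of DeGroot and Goel (1980). Bai and Hsing (2005) and Jiao et al. (2025) study when its dependence can be detected, and we use their second-moment formula. The maximal correlation $1/2$ between the maximum and minimum of two uniform variables goes back to Terrell (1983). Proposition 4 combines the formula with the full spectrum of that pair and data processing.

## Appendix A. Analyzing Unpaired Samples

### A.1 Proof of Proposition 2

Let $\varepsilon=|v-w|$. Since $w=\omega_r\circ r$ and $\omega_r$ is strictly increasing, every pair counted by $\mathrm{Reg}(v)$ satisfies
$$|w(z)-w(z')|\le2\max\{\varepsilon(z),\varepsilon(z')\}.$$
By symmetry,
$$\mathrm{Reg}(v)\le2\int\mu(dz)\int_{|w(z')-w(z)|\le2\varepsilon(z)}|2p_r(z,z')-1|\,\mu(dz').$$

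Fix $z$ and $h\ge0$. Put $I=\{z':w(z)-h\le w(z')\le w(z)\}$ and $t_0=\inf_I r$, allowing $t_0=-\infty$. By continuity of $\omega_r$,
$$h\ge\omega_r(r(z))-\omega_r(t_0)\ge\int_I\big[\sigma(r(z)-r(z'))-\sigma(t_0-r(z'))\big]\mu(dz')\ge\int_I\big(p_r(z,z')-\tfrac12\big)\mu(dz').$$
The same argument applies above $w(z)$. With $h=2\varepsilon(z)$, the inner integral in the regret bound is at most $8\varepsilon(z)$. Hence $\mathrm{Reg}(v)\le16\int\varepsilon\,d\mu\le16\|v-w\|$. ∎

### A.2 Proof of Proposition 4

We use the following result (Bai and Hsing, 2005; in this form, Jiao et al., 2025, Theorem 1 and Remark 1).

*Suppose a bivariate law has a square-integrable density with respect to the product of its marginals. Let $1=\lambda_0\ge\lambda_1\ge\cdots$ be the singular values of its conditional expectation operator. Then $\int(dP_n/dQ_n)^2dQ_n$ is the coefficient of $x^n$ in $\prod_{j\ge0}(1-x\lambda_j^2)^{-1}$.*

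First let $(U^+,U^-)$ be the maximum and minimum of two independent uniform variables on $[0,1]$. The conditional expectation operator and its adjoint are
$$Th(u)=\frac1u\int_0^uh,\qquad T^*h(u)=\frac1{1-u}\int_u^1h .$$
Each maps a polynomial of degree $j$ to one of degree $j$ and divides its leading coefficient by $j+1$. The self-adjoint operator $T^*T$ is therefore diagonal in the basis of orthogonal polynomials, and $\lambda_j=1/(j+1)$.

These values are square summable, so the cited result applies. The factor $(1-x)^{-1}$ takes partial sums of coefficients. The second moment therefore increases with $n$ to
$$\prod_{j\ge2}(1-j^{-2})^{-1}=2 .$$
This proves the bound in this case and shows that 2 is sharp.

For a general annotator, let $U=F_X(X)$, where $F_X$ is the distribution function of $X$. Then $U$ is uniform, and almost surely the response with the larger $U$ wins. Let $\kappa(\cdot\mid u)$ be the conditional law of $Z$ given $U=u$.

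Passing $U^+$ and $U^-$ independently through $\kappa$ produces $(Z^+,Z^-)$. Applying $\kappa$ independently to all $2n$ points thus maps the laws $P_n,Q_n$ of the uniform case to those of the general case. Data processing gives the bound. The two consequences follow from Jensen's inequality and Cauchy–Schwarz. ∎

### A.3 A Fano Inequality for Unpaired Samples

For $w_0$ with values in $(0,1)$ and $\int w_0\,d\mu=\frac12$, write
$$\chi(w,w_0)=\int\frac{(w-w_0)^2}{w_0(1-w_0)}\,d\mu .$$

**Lemma 11.** Consider $M\ge16$ BT models with a common $\mu$, preference functions $p_j$ and win rates $w_j$. Suppose that
$$\|p_i-p_j\|^2\ge\gamma\quad(i\ne j),\qquad 2n\,\chi(w_j,w_0)\le\tfrac14\log M\quad\text{for all }j.$$
Then every unpaired estimator satisfies $\max_j\mathbb E_j\,\mathrm{KL}(p_j,\hat p)\ge\gamma/8$.

*Proof.* Let $P^j,Q^j$ be the laws $P_n,Q_n$ of model $j$. Let $\bar Q$ be the independent-sample law with marginals $2w_0\mu$ and $2(1-w_0)\mu$.

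The function $\log(dQ^j/d\bar Q)$ is a sum of terms that each involve one response. It therefore has the same mean under $P^j$ and $Q^j$, and
$$D_{\rm KL}(P^j\|\bar Q)=D_{\rm KL}(P^j\|Q^j)+D_{\rm KL}(Q^j\|\bar Q)\le\log2+2n\,\chi(w_j,w_0).$$
Here we used Proposition 4 and bounded each marginal KL divergence by the chi-square divergence.

A uniformly chosen index thus has mutual information at most $\log2+\frac14\log M$ with the data. By Fano's inequality, every test errs with average probability at least
$$1-\frac14-\frac{2\log2}{\log M}\ge\frac14 .$$
Apply this to the test that selects the $p_j$ nearest to $\hat p$. When it errs under model $j$, we have $\|\hat p-p_j\|^2\ge\gamma/4$. Pinsker's inequality then gives $\mathrm{KL}(p_j,\hat p)\ge\gamma/2$. ∎

## Appendix B. Analyzing Recalibration

### B.1 A Pointwise Upper Bound on the BT Loss

**Lemma 12.** For bounded measurable $f,g$,
$$L(f)-L(g)\le2\int\mu(dz)\int_{g(z)}^{f(z)}\big(\omega_g(t)-w(z)\big)\,dt .$$

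*Proof.* Write $N(f,g)=\iint k(f(z)-g(z'))\,\mu(dz)\mu(dz')$. Let $H$ be the difference of the distribution functions of $f(Z)$ and $g(Z)$. It has compact support. Integrating by parts in both variables gives
$$N(f,f)-2N(f,g)+N(g,g)=-\iint\sigma'(x-y)H(x)H(y)\,dx\,dy .$$
The difference of two independent standard Gumbel variables is logistic. So $\sigma'(x-y)=\int q(x+t)q(y+t)\,dt$, where $q$ is the Gumbel density. The right side above therefore equals
$$-\int\Big(\int q(x+t)H(x)\,dx\Big)^2dt\le0 .$$
Since $k'=\sigma-\frac12$, we obtain
$$N(f,f)-N(g,g)\le2\big(N(f,g)-N(g,g)\big)=2\int\mu(dz)\int_{g(z)}^{f(z)}\big(\omega_g(t)-\tfrac12\big)dt .$$
Subtract $\int(2w-1)(f-g)\,d\mu$ from both sides and use (2). ∎

### B.2 Compressing the Reward Range

**Lemma 13.** For every $R>0$ there are $b\ge0$ and a measurable $g$ with values in $[0,b]$ such that:

1. $\mathcal E(g)\le8/R$.
2. $\omega_g'(t)\ge1/R$ for $0<t<b$.
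3. $g=\psi\circ w$ almost everywhere, where $\psi$ equals $\omega_g^{-1}$ on $[\omega_g(0),\omega_g(b)]$, equals $0$ below this interval, and equals $b$ above it.

*Proof.* For $\lambda>0$ consider
$$G(\lambda)=\min\{L(g)+\lambda b:\ b\ge0,\ 0\le g\le b\}.$$
Since $L\ge0$ and $L(0)=\log2$, we may restrict to $b\le(\log2)/\lambda$. The feasible set is then closed, bounded and convex in $L^2(\mu)\times\mathbb R$. The objective is convex and continuous, so a minimizer $(g,b)$ exists.

By (2), the derivative of $L$ at $g$ in a bounded direction $h$ is
$$2\int(\omega_g\circ g-w)\,h\,d\mu .$$

*The minimizer is a function of the win rate.* Keep $b$ fixed. For any measurable $A$, the directions $(b-g)\mathbf 1_A$ and $-g\mathbf 1_A$ are feasible. Hence, almost everywhere, $\omega_g\circ g\ge w$ on $\{g<b\}$ and $\omega_g\circ g\le w$ on $\{g>0\}$. Since $\omega_g$ is strictly increasing, claim 3 follows.

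*The minimizer has no wide gaps.* Fix $t\in(0,b)$ and let $A=\{g>t\}$. The pair $(g+\epsilon\mathbf 1_A,\ b+\epsilon)$ is feasible whenever $|\epsilon|<\min\{t,b-t\}$. The derivative of the objective at $\epsilon=0$ must vanish, so
$$\frac\lambda2=\int_A(w-\omega_g\circ g)\,d\mu=\iint_{A\times A^c}(p-p_g)\,d\mu\,d\mu .$$
The contribution of $A\times A$ is zero because $p-p_g$ is antisymmetric.

For $z\in A$ and $z'\notin A$,
$$p(z,z')-p_g(z,z')\le1-p_g(z,z')\le e^{-|g(z)-t|}\,e^{-|g(z')-t|}.$$
Put $\rho(t)=\int e^{-|g-t|}\,d\mu$. The inequality $xy\le(x+y)^2/4$ now gives $\lambda/2\le\rho(t)^2/4$. That is,
$$\rho(t)\ge\sqrt{2\lambda}\qquad(0<t<b).$$
We have $\int_{\mathbb R}\rho=2$ and $\sigma'(x)\ge e^{-|x|}/4$. Consequently,
$$b\le\sqrt{2/\lambda},\qquad \omega_g'(t)\ge\sqrt{\lambda/8}\quad(0<t<b). \tag{4}$$
Both statements are trivial if $b=0$.

*The penalty costs little.* The function $G$ is concave, being an infimum of affine functions. The optimal $b$ is a supergradient at $\lambda$. Since $L$ is invariant under adding constants, $G(0+)=L^*$. By (4),
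$$L(g)-L^*\le G(\lambda)-G(0+)\le\int_0^\lambda\sqrt{2/u}\,du=2\sqrt{2\lambda}.$$
Taking $\lambda=8/R^2$ gives claims 1 and 2. ∎

### B.3 Proof of Theorem 5

Take $g$ and $\psi$ from Lemma 13. By claim 2, $\psi\in\mathrm{Lip}_R$. Moreover, $\omega_g(\psi(u))=u$ wherever $\psi'(u)\ne0$. Apply Lemma 12 with $f=\psi\circ v$ and substitute $t=\psi(u)$:
$$L(\psi\circ v)-L(g)\le2\int\mu(dz)\int_{w(z)}^{v(z)}\big(u-w(z)\big)\psi'(u)\,du\le R\|v-w\|^2 .$$
Adding claim 1 gives (1). ∎

### B.4 Proof of Theorem 6

Let $R=2n^{1/4}$ and $\delta=\|v-w\|$. The classes $\mathrm{Lip}_R$ are nested, so we may apply Theorem 5 with parameter $\min\{R,\sqrt8/\delta\}$. This gives
$$\inf_{\psi\in\mathrm{Lip}_R}\mathcal E(\psi\circ v)\le4\sqrt2\,\delta+8/R .$$

Let $F^\pm$ and $\hat F^\pm$ be the population and empirical distribution functions of $v(Z^\pm)$. Put
$$\Delta^\pm=\int_0^1|\hat F^\pm-F^\pm|,\qquad\Delta=\Delta^++\Delta^-.$$
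Under both $P_n$ and $Q_n$, each multiset on its own is an i.i.d. sample. Hence $\mathbb E(\Delta^\pm)^2\le1/(4n)$ and $(\mathbb E\Delta^2)^{1/2}\le n^{-1/2}$.

Replacing $F^\pm$ by $\hat F^\pm$ changes the mean of a 1-Lipschitz function by at most $\Delta^\pm$. For the pooled distribution, the change is at most $\Delta/2$.

Let $\psi\in\mathrm{Lip}_R$. The function $k(\psi(x)-\psi(y))$ is $R/2$-Lipschitz in each argument. Each of the two terms in (2) therefore changes by at most $R\Delta/2$, and
$$\sup_{\psi\in\mathrm{Lip}_R}\big|\hat L(\psi\circ v)-L(\psi\circ v)\big|\le R\Delta .$$
It follows that $0\le\mathcal E(\hat\psi\circ v)\le4\sqrt2\,\delta+8/R+2R\Delta$. Taking root mean squares proves the theorem. ∎

### B.5 Proof of Corollary 7

Shuffle both multisets and reserve $m$ elements of each for program (3). Form $m$ training examples from the rest as follows. For each example, toss a fair coin and take an unused winner with label 1 or an unused loser with label 0.

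Under $Q_n$, these examples are i.i.d. with the required law and are independent of the reserved elements. Conditioning on $\hat w$ in Theorem 6 and using Minkowski's inequality gives
$$\big(\mathbb E_{Q_n}\mathcal E(\hat r)^2\big)^{1/2}\le4\sqrt2\,\delta_m+8m^{-1/4}.$$
For a BT annotator, Proposition 2 gives $(\mathbb E_{Q_n}\mathrm{Reg}(\hat w)^2)^{1/2}\le16\delta_m$.

The auxiliary randomness does not change the likelihood ratio. Proposition 4 therefore transfers both bounds to expectations under $P_n$, at the cost of a factor $\sqrt2$. ∎

## Appendix C. Analyzing the Price of Forgetting the Pairs

In C.1 and C.2, $c$ and $C$ denote positive universal constants, $R\ge1$ is as in Theorem 9, and $D\sim\mathcal N(0,2)$.

### C.1 Upper Bound in Theorem 9

Define the even function $\Lambda(b)=\mathbb E\,k(bD)$. For $b\ge0$,
$$\Lambda''(b)=\mathbb E[D^2\sigma'(bD)]\asymp(1+b)^{-3}.$$
For $b\le1$ this follows from continuity and positivity. For $b\ge1$, substitute $y=bD$. Since $\Lambda'(0)=0$, we also have $\Lambda'(b)\ge cb/R$ on $[0,R]$.

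Let $\nu=\mathbb E(Z^+-Z^-)$, and let $\hat\nu$ be the difference of the means of the two multisets. By (2), $L(r_t)=\Lambda(|t|)-\frac12\langle\nu,t\rangle$. We use the estimator
$$\hat\theta\in\arg\min_{|t|\le R}\Big\{\Lambda(|t|)-\tfrac12\langle\hat\nu,t\rangle\Big\}.$$

Write $\theta=\beta u$ with $\beta\ge0$ and $|u|=1$. Since $\theta$ minimizes $L(r_t)$, we have $\nu=2\Lambda'(\beta)u$. Put
$$\ell(b)=L(r_{bu})=\Lambda(b)-b\Lambda'(\beta).$$
On $[-R,R]$, this function is minimized at $\bar\beta=\min\{\beta,R\}$ and has second derivative at least $cR^{-3}$. For $t=bu+t_\perp$ with $t_\perp\perp u$ and $|t|\le R$, it follows that
$$L(r_t)-\ell(\bar\beta)=\ell(b)-\ell(\bar\beta)+\Lambda(|t|)-\Lambda(|b|)\ge c\Big(\frac{(b-\bar\beta)^2}{R^3}+\frac{|t_\perp|^2}{R}\Big). \tag{5}$$

Let $S=L(r_{\hat\theta})-\ell(\bar\beta)$ and $\xi=\hat\nu-\nu$. The definition of $\hat\theta$, Cauchy–Schwarz and (5) give
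$$S\le\tfrac12\langle\xi,\hat\theta-\bar\beta u\rangle\le C\sqrt S\,\big(R^3\langle\xi,u\rangle^2+R|\xi|^2\big)^{1/2}.$$
Because $Z^+-Z^-=\pm(Z-Z')$, its projection on any unit vector has second moment 2. Hence $\mathbb ES\le C(R^3+Rd)/n$.

The KL risk equals $S+\ell(\bar\beta)-\ell(\beta)$, so we are done if $\beta\le R$. If $\beta>R$, then
$$\ell(R)-\ell(\beta)\le\int_R^\infty\!\!\int_b^\infty\Lambda''(y)\,dy\,db\le C/R .$$
In this case $R<B$, so $R$ equals $\sqrt{n/d}$ or $n^{1/4}$. Either way, $1/R\le(Rd+R^3)/n$. ∎

### C.2 Lower Bound in Theorem 9

Let $\Phi$ be the standard normal distribution function. Let $W$ be standard normal and $T$ standard logistic, independent of each other. The win rate of $r_{\beta u}$ is $F_\beta(\langle u,z\rangle)$, where
$$F_\beta(x)=\mathbb P(W+T/\beta\le x)=\mathbb E\,\Phi(x+T/\beta).$$
Shifting a centered Gaussian can only lower the probability of a symmetric interval. Thus $|F_\beta-\frac12|\le|\Phi-\frac12|$. The Mills ratio bound then gives
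$$\frac{\Phi'(x)}{F_\beta(x)(1-F_\beta(x))}\le\frac{\Phi'(x)}{\Phi(x)(1-\Phi(x))}\le C(1+|x|). \tag{6}$$

Write $\|h\|_*^2=\int(1+|x|)h(x)^2dx$. Fix a unit vector $u$. We apply Lemma 11 twice, both times with $w_0(z)=F_R(\langle u,z\rangle)$.

**Unknown scale.** Let $\epsilon=c_1R^2/\sqrt n$ with $c_1\le1/32$, so that $\epsilon\le1/32$. Use the parameters $\beta_ju$, where
$$\beta_j=R(1-j\epsilon)\in[R/2,R],\qquad j=1,\dots,16 .$$
Since $\mathbb ET=0$,
$$\partial_\tau\,\mathbb E\,\Phi(x+\tau T)=\tau\,\mathbb E\Big[T^2\int_0^1\Phi''(x+y\tau T)\,dy\Big].$$
We have $\|\Phi''(\cdot+y)\|_*\le C(1+|y|)^{1/2}$. By Minkowski's inequality, the derivative above has $\|\cdot\|_*$ norm at most $C\tau$ for $0\le\tau\le2$. Integrating over $\tau$ gives
$$\|F_{\beta_j}-F_R\|_*\le C\,|\beta_j^{-2}-R^{-2}|\le C\epsilon/R^2=Cc_1/\sqrt n .$$
By (6), $2n\chi(w_j,w_0)\le Cc_1^2$. This is at most $\frac14\log16$ for small $c_1$.

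For the separation, take $D=\langle u,Z-Z'\rangle$. The event $1\le R|D|\le2$ has probability at least $c/R$. On it, $|\sigma(\beta_iD)-\sigma(\beta_jD)|\ge\sigma'(2)\epsilon$ for $i\ne j$. Lemma 11 thus applies with $\gamma=c\epsilon^2/R$, which has order $R^3/n$. All sixteen models have the same direction.

**Unknown direction.** If $d<10$, then $Rd\le10R^3$ and the previous bound suffices. Assume $d\ge10$.

Choose a maximal $\frac12$-separated set $y_1,\dots,y_M$ in the unit sphere of $u^\perp$. The caps $\{y:\langle y,y_j\rangle\ge7/8\}$ cover this sphere. By the standard cap bound, each has normalized measure at most $e^{-(d-1)(7/8)^2/2}$. Hence $M\ge e^{(d-1)/3}>16$.

Put $a=c_2\sqrt{d/n}$ with $c_2\le\frac12$, so that $a\le Ra\le\frac12$. Use the parameters $Ru_j$, where $u_j=u\cos a+y_j\sin a$. By (6),
$$\chi(w_j,w_0)\le C\,\mathbb E\int(1+|x|)\big(F_R(x\cos a+W\sin a)-F_R(x)\big)^2dx .$$

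For $0\le\alpha\le a$, let $t=x\cos\alpha+W\sin\alpha$. Then $|\partial_\alpha F_R(t)|^2\le(x^2+W^2)F_R'(t)^2$. We also have $F_R'\le1$, $\cos\alpha\ge\frac12$ and $|x|\le2(|t|+|W|)$. Changing variables from $x$ to $t$ gives
$$\mathbb E\int(1+|x|)\,|\partial_\alpha F_R(t)|^2dx\le C\,\mathbb E\int(1+|t|+|W|)^3F_R'(t)\,dt\le C .$$
The last step holds because $F_R$ has a third absolute moment bounded uniformly in $R\ge1$. Integrating over $\alpha$ with Minkowski's inequality yields $\chi(w_j,w_0)\le Ca^2$. Thus $2n\chi(w_j,w_0)\le Cc_2^2d\le\frac14\log M$ for small $c_2$.

For $i\ne j$, let $\eta=|u_i-u_j|\in[a/4,2a]$. The variables
$$V_\pm=\tfrac12\langle u_i\pm u_j,\ Z-Z'\rangle$$
are independent centered Gaussians. The variance of $V_+$ is $2-\eta^2/2$ and that of $V_-$ is $\eta^2/2$. The event $\{R|V_+|\le1,\ \eta\le|V_-|\le2\eta\}$ therefore has probability at least $c/R$.

On this event, the two logits $R(V_+\pm V_-)$ lie in $[-3,3]$ and differ by at least $2R\eta$. So $\|p_i-p_j\|^2\ge cR\eta^2$, which has order $Rd/n$. Lemma 11 gives a lower bound of that order. The larger of the two bounds is at least half their sum, which completes the proof. ∎

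### C.3 Proof of Theorem 10

Constants may now depend on $s,d,K$. The Hölder norms of our constructions depend only on $s$ and $d$, and they determine $K_0$.

**Upper bound.** The Hölder ball has a sup-norm $\epsilon$-net of log-cardinality at most $C\epsilon^{-d/s}$ (Kolmogorov and Tikhomirov, 1959). Clip its elements to $[0,1]$.

For a finite class $\mathcal F$ of $[0,1]$-valued functions, least squares on $m$ i.i.d. examples satisfies
$$\mathbb E\|\hat w-w\|^2\le2\min_{f\in\mathcal F}\|f-w\|^2+C\,\frac{1+\log|\mathcal F|}{m}$$
for every $\mu$ (Györfi et al., 2002, Theorem 7.1). Taking $\epsilon=m^{-s/(2s+d)}$ gives $\delta_m\le Cm^{-s/(2s+d)}$. Apply Corollary 7 with $m=\lfloor n/2\rfloor$.

**Lower bound of order $n^{-1/4}$.** Take the sixteen scale models of C.2 in dimension one, with $R=n^{1/4}$. Map the Gaussian embedding $x$ to $(\sigma(x),0,\dots,0)\in[0,1]^d$. This map is injective, so the risk bound is unchanged. The win rates become $F_\beta(\operatorname{logit}z_1)$, and it remains to check their smoothness.

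With $x=\operatorname{logit}z_1$, the $l$-th derivative of the logit is at most $C_le^{l|x|}$ in absolute value. By the chain rule, the $j$-th derivative of the win rate is bounded by
$$C_je^{j|x|}\max_{1\le i\le j}\big|F_\beta^{(i)}(x)\big|\le C_j\,\mathbb Ee^{j|T|/\beta}\,\max_{1\le i\le j}\sup_y e^{j|y|}\big|\Phi^{(i)}(y)\big| .$$
This is bounded uniformly over $\beta\ge2j$. Our models have $\beta\ge n^{1/4}/2$. For large $n$, all derivatives up to order $\lfloor s\rfloor+1$ are therefore uniformly bounded, and the models lie in $\mathcal M(s,K_0)$.

**Lower bound of order $n^{-s/(2s+d)}$.** We may assume $s<d/2$, since otherwise the previous bound dominates. Let $J$ be a large multiple of 4, and let $N=J^d$.

For $1\le i\le N$, define a point $z^{(i)}\in[0,1]^d$. Its first coordinate is $x_i=(i-\frac12)/N$. Its other coordinates are the base-$J$ digits of $i\bmod J^{d-1}$, divided by $J$. Distinct points are at sup-distance at least $1/J$. Let $\mu$ be uniform on these points, and let $w_0(z^{(i)})=x_i$.

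Put $q=\lfloor NJ^{-s}\rfloor$ and $a=q/N$. For large $J$, we have $1\le q\le N/8$ and $J^{-s}/2\le a\le J^{-s}$. Among the indices $N/4<i\le3N/4$, take $\lfloor N/(4q)\rfloor$ disjoint blocks of $2q$ consecutive indices. Match each index $i$ in the first half of a block with $i+q$. This gives $m\ge N/8$ disjoint transpositions.

By the Varshamov–Gilbert bound, there are $M\ge2^{m/8}$ subsets of these transpositions whose pairwise symmetric differences have size at least $m/8$. Each subset defines a permutation $\pi$.

First consider the perfect annotator who gives $z^{(i)}$ rank $\pi(i)$ and prefers the higher rank. Its win rate is $w(z^{(i)})=x_{\pi(i)}$. This differs from $w_0$ by at most $a$, and only on the middle half of the points, where $w_0(1-w_0)\ge3/16$. Hence $\chi(w,w_0)\le8a^2/3$.

For two of our permutations $\pi\ne\pi'$, at least $m/4\ge N/32$ indices satisfy $|\pi(i)-\pi'(i)|=q$. Each such index is ordered differently against at least $q$ others. The squared distance between the two preference functions is therefore at least $a/32$.

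Now use the BT rewards $r(z^{(i)})=\beta\pi(i)$. The space is finite, so as $\beta\to\infty$ all these quantities converge to those of the perfect annotators. For large enough $\beta$,
$$|w_j-w_0|\le2a,\qquad\chi(w_j,w_0)\le3a^2,\qquad\|p_i-p_j\|^2\ge a/64\quad(i\ne j).$$

Let $\zeta$ be a smooth function supported in $[-\frac14,\frac14]^d$ with $\zeta(0)=1$. The function
$$z\mapsto z_1+\sum_{i=1}^N\big(w_j(z^{(i)})-x_i\big)\,\zeta\big(J(z-z^{(i)})\big)$$
interpolates $w_j$. Its bumps have separated supports and heights $O(J^{-s})$, so its $s$-Hölder norm is bounded by a constant depending only on $s$ and $d$.

Finally, $\log M\ge(\log2)J^d/64$ and $2n\chi(w_j,w_0)\le6nJ^{-2s}$. Choose $J$ of order $n^{1/(2s+d)}$ with a large enough constant. Lemma 11 then applies and gives risk at least $a/512\ge c\,n^{-s/(2s+d)}$. ∎
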